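# Recovering the Reaction Law from a Laplacian Eigenfunction-Based Neural Operator with a Fixed Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral neural operators learn reaction–diffusion dynamics as a map between the first $P$ Laplacian coefficients of the state. We ask how accurately the pointwise reaction law $f$ can be read off such a map when $P$ stays fixed. For Dirichlet conditions on a smooth domain or a box in $\mathbb R^d$, two modes determine both the diffusion coefficient, by a closed formula, and any smooth $f$. Stability depends on how the error $\delta$ of the learned map is measured. For $f\in H^s$, a mean-square error over random states gives the optimal rate $\delta^{s/(s+d/2)}$ for every large $P$, so further modes do not improve the exponent. A uniform error replaces the loss $d/2$ by a loss of exact order $P^{-1/d}$, equal to $1/(2\lceil P/2\rceil)$ on an interval. The corresponding minimax bounds show that designed training states beat random ones by a power of the sample size. The main tool is a positive combination of the first $P$ eigenfunctions whose maximum is flat to the largest possible order, up to a constant factor.

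## 1. Introduction

Data-driven discovery of partial differential equations aims to predict a system and to identify the law behind it. Sparse regression [2] returns a law from a prescribed library. Neural operators [3, 4] need no library, but what they return is a map between function spaces.

The Laplacian Eigenfunction-Based Neural Operator (LE-NO) of Wang and Hao [1] pursues both aims for reaction–diffusion equations. It learns the projection of the reaction term onto $P$ eigenfunctions, and in one application it fits the diffusion coefficient as well. Its error bounds contain a truncation term $P^{-k/d}$ for states in $H^k$, so they give convergence only as $P\to\infty$. Later theory for Laplacian-based operators [5] also concerns forward approximation. These results leave open whether the law itself is lost in the truncation.

The recovery of reaction terms from time traces or full spatial profiles is a classical inverse problem; see [6]. For finitely many modes, the closest work we know is that of Guo, Cialenco and Zhong [7]. They estimate diffusion and reaction from one path of a one-dimensional stochastic equation. Their unknowns lie in fixed finite-dimensional spaces, and identifiability is reduced to a rank condition on the data. The case of a single sine mode is the inverse describing function problem of control theory [8, 9].

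Scaling one fixed state turns the recovery of a nonlinearity into a deconvolution against the distribution function of that state. We take this idea from Killip, Murphy and Visan [10] and Hu, Killip and Visan [11]. They prove uniqueness from scattering data using special states whose transforms can be computed. Here the state must lie in a given finite-dimensional space on a general domain, its transform may vanish, and we want the best stability that any choice of states can give.

On the statistical side, general Lipschitz operators can be learned only at logarithmic rates [12], and chosen inputs are known to help for linear operators [13]. For additive functional models, Wang and Ruppert [14] give prediction rates in terms of an assumed eigenvalue decay. We know of no result that determines the ill-posedness of the reaction law in terms of the number of modes.

In this paper we show that a fixed number of modes retains the law, and we determine how many derivatives are lost in extracting it. A rapid oscillation of $f$ survives spatial integration only near critical points of the state. At frequency $\xi$, a maximum of order $2N$ contributes about $\xi^{-d/(2N)}$. Random states behave as if $N=1$, whereas $P$ eigenfunctions allow $N$ of order $P^{1/d}$ and no more. The theorems below make this description precise.

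## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with $C^\infty$ boundary, or a rectangular box. We consider
$$
u_t-D\Delta u=f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}
$$
Let $(\lambda_j,\phi_j)$ be the real orthonormal Dirichlet eigenpairs of $-\Delta$, with $\lambda_1<\lambda_2\le\cdots$ and $\phi_1>0$. Let $\Pi_P$ be the $L^2$ projection onto $V_P=\operatorname{span}\{\phi_1,\dots,\phi_P\}$, and set
$$
K_P=\{u\in V_P:\|u\|_\infty\le1\},\qquad \mathcal F_P[f](u)=\Pi_P(f\circ u)\quad(u\in K_P).
$$
This is the projected operator that the network approximates in [1, Appendix A]. The full projected vector field is $X_{D,f}(u)=D\Delta u+\mathcal F_P[f](u)$.

Fix an integer $s\ge1$, and let $\mathcal B^s$ be the unit ball of $H^s(I)$, where $I=(-1,1)$.

**Recovery from a learned operator.** For a continuous map $\mathcal N:K_P\to V_P$ and a probability measure $\mu$ on $K_P$, put
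$$
\|\mathcal N\|_{\sup}=\sup_{u\in K_P}\|\mathcal N(u)\|_{L^2},\qquad \|\mathcal N\|_\mu^2=\int\|\mathcal N(u)\|_{L^2}^2\,d\mu(u).
$$
Approximation theorems typically control the first quantity, and training on random states controls the second. For $\bullet\in\{\sup,\mu\}$, the optimal recovery error is
$$
e_\bullet(\delta)=\inf_{\mathcal A}\ \sup\big\{\|\mathcal A(\mathcal N)-f\|_{L^2(I)}:\ f\in\mathcal B^s,\ \|\mathcal N-\mathcal F_P[f]\|_\bullet\le\delta\big\},
$$
where $\mathcal A$ ranges over all reconstruction maps.

We call $\mu$ *regular* if its restriction to $\{\|u\|_\infty\ge1/2\}$ has a bounded Lebesgue density. A nondegenerate Gaussian conditioned on $K_P$ is regular. Our reference example has a random shape and a random amplitude. Let $\bar\nu$ be the law of $v/\|v\|_\infty$ for $v$ uniform on $K_P$. Then $\mu_P$ is the law of $r\theta$, where $r$ is uniform on $(-1,1)$ and $\theta\sim\bar\nu$ is independent of $r$. Its density is proportional to $\|u\|_\infty^{1-P}$, so it is regular.

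**Recovery from samples.** Here we observe $u_i\in K_P$ and
$$
Y_i=\mathcal F_P[f](u_i)+W_i,\qquad i=1,\dots,M,
$$
where the $W_i$ are independent standard Gaussian vectors in $V_P$. The minimax risk is
$$
\inf_{\hat f}\sup_{f\in\mathcal B^s}\big(\mathbb E\|\hat f-f\|_{L^2(I)}^2\big)^{1/2}.
$$
We denote it by $\mathfrak R_\mu(M)$ when the $u_i$ are independent with law $\mu$. We denote it by $\mathfrak R_{\rm des}(M)$ when the infimum also runs over all rules for choosing the $u_i$, including randomized and adaptive ones.

Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ may depend on $\Omega,P,s,\mu$, but not on $f,\delta,M$.

## 3. Proposed Methodology

This section describes the reconstruction and then states the results. The proofs are in the appendices.

### 3.1. Separating Diffusion from Reaction

An unrestricted network can absorb the term $D\Delta u$, so the fitted vector field does not determine how a model splits it into diffusion and reaction. For a pointwise law the ambiguity can be removed after training. Let $P\ge2$ and $a_*=(\|\phi_1\|_\infty\|\phi_2\|_\infty)^{-1}$. For a continuous field $X:K_P\to V_P$ with components $X_j=(X,\phi_j)$, define
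$$
\widehat D[X]=\frac1{a_*(\lambda_2-\lambda_1)}\int_\Omega\Big[X_1\big(a_*\phi_2(y)\,\phi_1\big)\phi_2(y)-X_2\big(a_*\phi_1(y)\,\phi_2\big)\phi_1(y)\Big]dy. \tag{3.1}
$$
Each mode is evaluated at amplitudes given by the values of the other. This makes the two reaction contributions cancel.

### 3.2. Profiles and Probes

A *profile* is a function $\theta\in V_P$ with $\theta>0$ in $\Omega$ and $\max\theta=1$. For a probability measure $\nu$ on profiles, define
$$
Z_\nu(\zeta)=\iint\theta(x)^{\zeta+1/2}\,dx\,d\nu(\theta),\qquad
h_\nu[\mathcal N](y)=e^{y/2}\int\big(\mathcal N(e^y\theta),\theta\big)\,d\nu(\theta)\quad(y<0).
$$
The function $Z_\nu$ is bounded and holomorphic for $\operatorname{Re}\zeta>-1/2$. Write $\mathbb H=\{\operatorname{Re}\zeta\ge0\}$.

The substitution $g(y)=e^{y/2}f(e^y)$ is an isometry from $L^2(0,1)$ to $L^2(\mathbb R_-)$. Since $e^{y/2}f(e^y\theta)\theta=g(y+\log\theta)\theta^{1/2}$, we have
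$$
h_\nu[\mathcal F_P[f]](y)=\int_{[0,\infty)}g(y-t)\,dk_\nu(t). \tag{3.2}
$$
Here $k_\nu$ is the image of $\theta^{1/2}dx\,d\nu$ under $t=-\log\theta(x)$. Its Laplace transform is $Z_\nu$.

For $B$ bounded and holomorphic in $\operatorname{Re}\zeta>0$, define $B(\partial)$ on $L^2(\mathbb R_-)$ by extending to $\mathbb R$, applying the Fourier multiplier $B(i\xi)$, and restricting. By the Paley–Wiener theorem the multiplier is causal: its output on $(-\infty,y)$ depends only on its input there. Hence the extension is irrelevant, $B\mapsto B(\partial)$ is multiplicative, and $\|B(\partial)\|\le\sup|B|$. The right side of (3.2) is $Z_\nu(\partial)g$.

A pair $(\nu_0,\nu_1)$, with transforms $Z_0,Z_1$, is a *probe of order $\gamma>0$* if

- $|Z_0(\zeta)|\ge c|\zeta|^{-\gamma}$ for all large $\zeta\in\mathbb H$, and
- $Z_0$ and $Z_1$ have no common zero in $\mathbb H$.

### 3.3. Reconstruction

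Given a probe, $Z_0$ has finitely many zeros in $\mathbb H$. By Hermite interpolation there is a polynomial $B_1$ in $(1+\zeta)^{-1}$ such that $1-B_1Z_1$ vanishes at these zeros with at least the same multiplicities. Put $B_0=(1-B_1Z_1)/Z_0$. Then
$$
B_0Z_0+B_1Z_1=1,\qquad |B_j(\zeta)|\le C|1+\zeta|^\gamma\ \text{ on }\mathbb H. \tag{3.3}
$$
Fix an integer $m\ge\gamma+1$ and the filter $R(\zeta)=\big[1-\zeta^s(1+\zeta)^{-s}\big]^m$.

> **Algorithm 1. Reaction law from a learned operator.**
>
> **Input:** $\mathcal N$, a probe $(\nu_0,\nu_1)$, and $0<\varepsilon\le1$.
>
> 1. Form $Q_j(\zeta)=R(\varepsilon\zeta)B_j(\zeta)$ for $j=0,1$.
> 2. Compute $\hat g=\operatorname{Re}\sum_jQ_j(\partial)h_{\nu_j}[\mathcal N]$.
> 3. Set $\hat f(t)=t^{-1/2}\hat g(\log t)$ for $0<t<1$.
> 4. Repeat with $u\mapsto\mathcal N(-u)$ to obtain $\hat f(-t)$.
>
> **Output:** $\hat f\in L^2(I)$.

### 3.4. Theoretical Analysis

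We first determine how many modes are needed for uniqueness.

**Theorem 3.1 (identifiability).**

*(a) Let $P\ge2$ and let $f$ be continuous on $[-1,1]$. If $\|X-X_{D,f}\|_{\sup}\le\delta$, then*
$$
|\widehat D[X]-D|\le\frac{2|\Omega|^{1/2}\,\delta}{a_*(\lambda_2-\lambda_1)}.
$$

*(b) A function $f\in C^\infty[-1,1]$ is determined by $\mathcal F_1[f]$.*

*Consequently the two-mode vector field determines $D$ and any smooth $f$. The one-mode vector field does not.*

Stability is governed by the following property of sums of eigenfunctions.

**Theorem 3.2 (flat maxima).**

*(a) For $x_0\in\Omega$ there are $\kappa>0$ and $P_0$, depending only on $\Omega$ and $x_0$, with the following property. For $P\ge P_0$ and every integer $1\le N\le\kappa P^{1/d}$, there are $\theta,\eta\in V_P$ and $A,c>0$ such that, throughout $\Omega$,*
$$
\theta\ge c\phi_1,\qquad 1-\theta\ge c|x-x_0|^{2N},\qquad \eta\ge c|x-x_0|^{2N}\phi_1,
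$$
*and both $1-\theta$ and $\eta$ equal $A|x-x_0|^{2N}+O(|x-x_0|^{2N+1})$ near $x_0$.*

*(b) Every nonzero $u\in V_P$ has, at each point of $\Omega$, a nonzero partial derivative of order between $1$ and $C_\Omega P^{1/d}$.*

**Remark 3.1.** Part (b) is the vanishing-order bound of Donnelly–Fefferman and Jerison–Lebeau [16, 17], and we recall its proof. Part (a) is the new ingredient. Counting dimensions gives a nonzero element of $V_P$ with a very flat critical point. It does not give positivity or make that point a global maximum, and the reconstruction uses both. On an interval, profiles with flat maxima are the maximally flat filters of Herrmann [15].

In the next three theorems, $P_0$ and $0<c_1<c_2$ depend only on $\Omega$, and $0<\delta<1$.

**Theorem 3.3 (recovery under uniform error).** *For $P\ge P_0$,*
$$
c\,\delta^{\,s/(s+c_1P^{-1/d})}\le e_{\sup}(\delta)\le C\,\delta^{\,s/(s+c_2P^{-1/d})}.
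$$
*If $\Omega$ is an interval, then for every $P\ge1$,*
$$
e_{\sup}(\delta)\asymp\delta^{\,s/(s+\gamma_P)},\qquad \gamma_P=\frac1{2\lceil P/2\rceil}.
$$

**Theorem 3.4 (recovery under mean-square error).** *For $P\ge P_0$,*
$$
e_{\mu_P}(\delta)\asymp\delta^{\,s/(s+d/2)}.
$$
*The lower bound holds for every regular $\mu$.*

Algorithm 1 attains the upper bounds in both theorems. The same distinction appears in the number of samples required.

**Theorem 3.5 (random and designed training states).** *Let $P\ge P_0$.*

*(a) We have $\mathfrak R_{\mu_P}(M)\asymp M^{-s/(2s+1+d)}$. The lower bound holds for every regular $\mu$.*

*(b) We have*
$$
cM^{-s/(2s+1+2c_1P^{-1/d})}\le\mathfrak R_{\rm des}(M)\le CM^{-s/(2s+1+2c_2P^{-1/d})}.
$$
*On an interval, $\mathfrak R_{\rm des}(M)\asymp M^{-s/(2s+1+2\gamma_P)}$ for every $P\ge1$. The upper bounds need no adaptivity.*

**Remark 3.2.** Theorem 3.3 also covers unknown $D$. If $X$ is uniformly within $\delta$ of $X_{D,f}$, then $X-\widehat D[X]\Delta$ is uniformly within $C\delta$ of $\mathcal F_P[f]$.

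**Remark 3.3.** The data can come from the full equation (2.1). Let $f$ be globally Lipschitz and $u(0)=u_0\in K_P$. The one-step residual of [1] is $\mathcal R^1=\Pi_P[(u(\tau)-u_0)/\tau-D\Delta u(\tau)]$, and
$$
\mathcal R^1-\mathcal F_P[f](u_0)=\frac1\tau\int_0^\tau\Big(\Pi_P[f(u(t))-f(u_0)]+D\Delta\Pi_P[u(t)-u(\tau)]\Big)dt.
$$
This is $O(\tau)$ uniformly on $K_P$, because $\|u_t(t)\|_{L^2}\le e^{t\operatorname{Lip}f}\|D\Delta u_0+f(u_0)\|_{L^2}$. So the reconstruction converges as $\tau\to0$ with $P$ fixed, and its error has no truncation term.

## 4. Worked Examples

The exponents in this section follow from the proofs and involve no simulation.

### 4.1. Example 1: The Interval

On $(0,\pi)$, let $n$ be the largest odd integer with $n\le P$. By Lemma C.3, the optimal rate is attained using only multiples of the profile proportional to $\int_0^x\cos^nt\,dt$. For $P=3$ this is $\frac98\sin x+\frac18\sin3x$.

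The KPP–Fisher experiment in [1] uses $P=64$. For this basis and $f\in H^1$, a uniform error $\delta$ gives recovery error of order $\delta^{64/65}$. A mean-square error $\delta$ over regular random states gives at best $\delta^{2/3}$, by Lemmas D.2, D.4 and D.5.

### 4.2. Example 2: A Tensor Basis on the Square

Section 3.3 and Lemmas D.1–D.4 apply to any finite span of eigenfunctions. Take the $64^2$ functions $\sin jx_1\sin kx_2$ with $j,k\le64$.

For a product of two profiles from Example 1, the transforms multiply. This gives a probe of order $1/32$. Restricting a state to a coordinate line and applying Lemmas B.2 and D.3 shows that at least $1/64$ of a derivative is lost. For $f\in H^1$, designed states therefore achieve risk $O(M^{-16/49})$, while regular random states cannot beat $M^{-1/5}$. Direct noisy evaluation of $f$ would give $M^{-1/3}$.

## 5. Discussion and Conclusion

A spectral model with a fixed number of modes retains the pointwise reaction law. Over random states, extracting the law costs $d/2$ derivatives, however many further modes are added. Over suitably chosen states, the cost falls like $P^{-1/d}$. The states responsible for this gain have degenerate maxima, which random sampling approaches too rarely to benefit from.

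Several limitations remain.

- For $d\ge2$ we determine the uniform loss only up to a constant factor.
- The rates are for fixed $P$. We do not track how their prefactors depend on $P$, so we do not say at what sample size design starts to pay.
- The input states lie in $V_P$. Later snapshots of a trajectory contain unresolved modes, whose effect must be counted in $\delta$.
- The uniform loss comes from the Dirichlet condition. With Neumann conditions, constant states belong to $V_P$ and reveal $f$ directly.

## Appendix A. Identifiability

*Proof of Theorem 3.1.* (a) The states in (3.1) belong to $K_P$. Let
$$
S=\iint f\big(a_*\phi_1(x)\phi_2(y)\big)\phi_1(x)\phi_2(y)\,dx\,dy.
$$
For $X=X_{D,f}$, the two terms in (3.1) integrate to $S-a_*D\lambda_1$ and $S-a_*D\lambda_2$. Hence $\widehat D[X_{D,f}]=D$. The estimate follows from linearity and $\|\phi_j\|_{L^1}\le|\Omega|^{1/2}$.

(b) By linearity, assume $\mathcal F_1[f]=0$. Put $\theta=\phi_1/\|\phi_1\|_\infty$, and let $\nu$ be the point mass at $\theta$. Differentiating $\int f(r\theta)\theta\,dx=0$ at $r=0$ gives $f^{(l)}(0)=0$ for all $l$. Thus $g$, extended by zero to $\mathbb R_+$, decays faster than every exponential at $-\infty$. Its transform $G(\zeta)=\int e^{-\zeta y}g(y)\,dy$ is entire, and it is bounded for $\operatorname{Re}\zeta\le0$.

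By (3.2), the integrable function $k_\nu*g$ is supported in $[0,\infty)$. So $Z_\nu G$ is bounded on $\mathbb H$. Therefore $G$ is a quotient of bounded holomorphic functions in each of the two half-planes. By Krein's theorem [19], such an entire function has exponential type. The Paley–Wiener theorem then shows that $g$ has compact support.

If $g\ne0$, the Titchmarsh convolution theorem gives
$$
\inf\operatorname{supp}(k_\nu*g)=\inf\operatorname{supp}k_\nu+\inf\operatorname{supp}g=\inf\operatorname{supp}g<0,
$$
a contradiction. So $f=0$ on $[0,1]$, and the same argument applies to $f(-\cdot)$.

Finally, for $P=1$ the pairs $(D,f(u))$ and $(D+b,f(u)+b\lambda_1u)$ give the same vector field. ∎

## Appendix B. Flat Maxima

In this appendix, constants depend only on $\Omega$ and $x_0$. After a translation and a dilation, $x_0=0$ and $\overline{B(0,4)}\subset\Omega$. Put
$$
\Lambda=\lambda_{P+1}^{1/2},\qquad \phi=\phi_1/(2\|\phi_1\|_\infty).
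$$
Weyl's law gives $\Lambda\asymp P^{1/d}$.

We use two standard estimates. First, for some $b_0\ge0$,
$$
|\phi_j|\le C\lambda_j^{b_0}\phi\quad\text{in }\Omega. \tag{B.1}
$$
On a smooth domain this follows from elliptic regularity and Hopf's lemma. On a box it follows from $|\sin kx|\le k\sin x$. Second, interior derivative estimates for the harmonic function $e^{\sqrt{\lambda_j}t}\phi_j(x)$ give
$$
|\partial^\alpha\phi_j(x)|\le\alpha!\,(C/r)^{|\alpha|}e^{r\sqrt{\lambda_j}}\|\phi_j\|_\infty\qquad(|x|\le2,\ 0<r\le1). \tag{B.2}
$$

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

**Lemma B.1 (approximation with a prescribed jet).** *There are $c_0,\kappa_0>0$ with the following property. For every large $P$ there is $\chi\in C_c^\infty(B(0,2))$, with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$, such that for every integer $0\le n\le\kappa_0\Lambda$ and every polynomial $p$ with $\deg p\le n$ and $|p|_1\le2$, some $v\in V_P$ satisfies*
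$$
\big|v-\chi p-(1-\chi)\phi\big|\le e^{-c_0\Lambda}|x|^{n+1}\phi\quad\text{in }\Omega.
$$

*Proof.* **Step 1: decay of coefficients.** For each integer $L\ge1$ there is a cutoff $\chi$ as in the statement with $|\partial^\alpha\chi|\le(CL)^{|\alpha|}$ for $|\alpha|\le2L$; see [20, Theorem 1.4.2].

Consider $F=p+b\phi$, where $p$ is any polynomial of degree at most $n$, and write $\|F\|=|p|_1+|b|$. On $B(0,2)$ we have $|\partial^\alpha p|\le3^n\alpha!\,|p|_1$ and, by (B.2), $|\partial^\alpha\phi|\le C^{|\alpha|+1}\alpha!$. Leibniz' rule gives
$$
\|\Delta^L(\chi F)\|_{L^2}\le3^n(C_0L)^{2L}\|F\|,
$$
with $C_0\ge1$ independent of $n$ and $L$. Choose $L=\lfloor\Lambda/(eC_0)\rfloor$. Integration by parts yields
$$
|(\chi F,\phi_j)|\le3^ne^{-2L}\big(\Lambda/\sqrt{\lambda_j}\big)^{2L}\|F\|. \tag{B.3}
$$

**Step 2: the spectral tail.** Let $E_F=\chi F-\Pi_P(\chi F)$. For $j>P$, take $r=L/\sqrt{\lambda_j}\le1$ in (B.2). If $n+1\le L$, then
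$$
\sum_{|\alpha|\le n+1}\sup_{B(0,1)}\frac{|\partial^\alpha\phi_j|}{\alpha!}\le C^{n+1}e^L\big(\sqrt{\lambda_j}/\Lambda\big)^L\lambda_j^{b_0}.
$$
For $L\ge2b_0+d+1$, Weyl's law gives
$$
\sum_{j>P}\big(\Lambda/\sqrt{\lambda_j}\big)^L\lambda_j^{b_0}\le\Lambda^{2b_0+d+1}\sum_j\lambda_j^{-(d+1)/2}\le C\Lambda^{2b_0+d+1}.
$$
Combining these bounds with (B.1) and (B.3), we obtain
$$
\sup_\Omega\frac{|E_F|}{\phi}+\sum_{|\alpha|\le n+1}\sup_{B(0,1)}\frac{|\partial^\alpha E_F|}{\alpha!}\le C^{n+1}\Lambda^Ce^{-L}\|F\|\le e^{-L/2}\|F\|. \tag{B.4}
$$
The last inequality holds for $n\le\kappa_0\Lambda$, if $\kappa_0$ is small and $P$ is large.

**Step 3: correction of the jet.** Now let $|p|_1\le2$, and let $\mathcal J$ denote the Taylor polynomial of degree $n$ at $0$. By (B.4), the map $\tilde p\mapsto\mathcal JE_{p+\tilde p-\phi}$ is a contraction of $\{\deg\tilde p\le n,\ |\tilde p|_1\le1\}$ into itself once $e^{-L/2}\le1/4$. Let $\tilde p$ be its fixed point and $F=p+\tilde p-\phi$. Then $\|F\|\le4$ and $|\tilde p|_1\le4e^{-L/2}$.

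Set $v=\phi+\Pi_P(\chi F)\in V_P$. Then
$$
v-\chi p-(1-\chi)\phi=\chi\tilde p-E_F.
$$
For $|x|<1$ this equals $\mathcal JE_F-E_F$, which is at most $4e^{-L/2}|x|^{n+1}$ in modulus by Taylor's theorem. For $|x|\ge1$ we have $|\chi\tilde p|\le4e^{-L/2}|x|^n\chi$ and $|E_F|\le4e^{-L/2}\phi$. Since $\phi\ge c$ on $B(0,2)$ and $L\asymp\Lambda$, the lemma follows. ∎

*Proof of Theorem 3.2.* (a) Let $n=2N$ and $\ell=\sup_\Omega|x|$, and put
$$
p_N=\Big(\frac{|x|^2}{8d}\Big)^N,\qquad w=\ell^{-2N}p_N.
$$
Then $|p_N|_1=8^{-N}$, and $p_N\le1/2$ on $B(0,2)$. Also $w\le\min(p_N,1/8)$ on $\Omega$.

Apply Lemma B.1 to $1-p_N$ and to $p_N$, and call the results $\theta$ and $\eta$. The functions they approximate are
$$
\Theta=\chi(1-p_N)+(1-\chi)\phi,\qquad H=\chi p_N+(1-\chi)\phi.
$$
Since $0<\phi\le1/2$, we have $\Theta\ge\phi$, $1-\Theta\ge w$ and $H\ge w\phi$. The approximation errors are at most
$$
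e^{-c_0\Lambda}|x|^{2N+1}\phi\le\ell\,e^{-c_0\Lambda}(8d\ell^2)^Nw\phi\le\tfrac12w\phi,
$$
provided $N\le\kappa P^{1/d}$, with $\kappa$ small and $P$ large. Hence $\theta\ge\phi/2$, $1-\theta\ge w/2$ and $\eta\ge w\phi/2$. On $B(0,1)$, both $1-\theta$ and $\eta$ equal $p_N+O(|x|^{2N+1})$.

(b) Normalize $v=\Delta u=\sum_{j\le P}\beta_j\phi_j\ne0$ by $\|v\|_\infty=1$, and put
$$
U(x,t)=\sum_{j\le P}\beta_j\cosh(\sqrt{\lambda_j}\,t)\phi_j(x).
$$
Odd reflection makes $U$ harmonic on $\widetilde\Omega\times\mathbb R$. Here $\widetilde\Omega$ is a flat torus if $\Omega$ is a box, and otherwise it is the double of $\Omega$, a closed manifold with a Lipschitz metric.

We use two consequences of frequency monotonicity for Lipschitz metrics [21, 22]. Write $m_z(r)=\sup_{B(z,r)}|U|$. There are $r_0,C>0$ and $\vartheta\in(0,1)$, independent of $U$ and $z$, such that

- $m_z(2r_0)\le C\,m_z(r_0)^\vartheta m_z(8r_0)^{1-\vartheta}$, and
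- the vanishing order of $U$ at $z$ is at most $C+C\log\big(m_z(8r_0)/m_z(r_0)\big)$.

We have $|U|\le e^{C\Lambda}$ for $|t|\le8r_0$. Apply the first inequality along a chain of boundedly many balls centered on $\{t=0\}$, running from $z=(x,0)$ to a maximum point of $|v|$. This gives $m_z(r_0)\ge e^{-C\Lambda}$. By the second statement, $U$ vanishes at $z$ to order at most $C\Lambda$.

Since $U=\sum_kt^{2k}(-\Delta)^kv/(2k)!$, its vanishing order at $(x,0)$ is at least that of $v$ at $x$. So $u$ has a nonzero derivative at $x$ of order between $2$ and $C\Lambda+2$. ∎

On an interval, the bound in (b) takes an explicit form.

**Lemma B.2.** *On $(0,\pi)$, every nonzero $u\in V_P$ has at each point a nonzero derivative of order between $1$ and $2\lceil P/2\rceil$.*

*Proof.* We have $u'=p(\cos x)$ with $p\ne0$ and $\deg p\le P$. So $u'$ vanishes to order at most $P$ at an interior point $x_1$. Equality forces $u'=b(\cos x-\cos x_1)^P$ with $b\neq0$. For even $P$ this has one sign, which contradicts $u(0)=u(\pi)$. ∎

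## Appendix C. Construction of Probes

Constants may again depend on $P$. We keep $x_0=0$ and write $z=\zeta+1/2$.

**Lemma C.1 (flat probe).** *If $\theta,\eta$ are as in Theorem 3.2(a), there is a probe of order $\gamma=d/(2N)$.*

*Proof.* We average over a segment of profiles, which suppresses the contribution of every point other than $0$. By (B.1), the ratio $\rho=\eta/\theta$ satisfies $c|x|^{2N}\le\rho\le C$. Choose $a_0>0$ with $a_0\rho\le1/2$. Then $\theta_a=\theta-a\eta=\theta(1-a\rho)$ is a profile for $0\le a\le a_0$.

Let $\nu_0$ be the law of $\theta_a$, where $a$ has a probability density $\omega\in C_c^\infty(0,a_0)$. Then
$$
Z_0=\int_\Omega\theta^z\Big(\int\omega(a)(1-a\rho)^z\,da\Big)dx.
$$
After $l$ integrations by parts, the inner integral becomes
$$
\frac1{\rho^l(z+1)\cdots(z+l)}\int\omega^{(l)}(a)(1-a\rho)^{z+l}\,da.
$$
It is also at most $1$ in modulus. So it is bounded by $C_l(1+|z||x|^{2N})^{-l}$ for every $l$.

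Let $z\to\infty$ along a sequence with $\zeta\in\mathbb H$ and $z/|z|\to\sigma$. Substitute $x=|z|^{-1/(2N)}y$. Dominated convergence, with majorant $C_l(1+|y|^{2N})^{-l}$, gives
$$
|z|^\gamma Z_0\to\Psi(\sigma):=\int_{\mathbb R^d}\int\omega(a)\,e^{-\sigma(1+a)A|y|^{2N}}\,da\,dy.
$$
For $\operatorname{Re}\sigma>0$, Fubini's theorem gives
$$
\Psi(\sigma)=\sigma^{-\gamma}\,|B(0,1)|\,\Gamma(1+\gamma)\int\omega(a)\big((1+a)A\big)^{-\gamma}da.
$$
The same majorant shows that $\Psi$ is continuous up to $\sigma=\pm i$. Thus $|\Psi|$ is a positive constant, and $|Z_0|\ge c|\zeta|^{-\gamma}$ for large $\zeta\in\mathbb H$.

To choose $\nu_1$, fix $\zeta\in\mathbb H$. We claim that the function $a\mapsto\int\theta^z(1-a\rho)^zdx$, which is holomorphic for $|a|<2a_0$, is not identically zero. For real $z$ it is positive at $a=0$. For nonreal $z$ all the coefficients $\binom zl$ are nonzero, so identical vanishing would give $\int\theta^z\rho^l\,dx=0$ for every $l\ge0$. By the Weierstrass theorem,
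$$
\int\theta^z(\epsilon-\rho)_+\,dx=0\quad\text{for all }\epsilon>0.
$$
For small $\epsilon$, however, $\{\rho<\epsilon\}$ is a neighborhood of $0$ on which $\operatorname{Re}\theta^z>1/2$. This contradiction proves the claim.

Hence some $a_1\in(0,a_0)$ satisfies $\int\theta_{a_1}^zdx\ne0$ at each of the finitely many zeros of $Z_0$ in $\mathbb H$. Let $\nu_1$ be the point mass at $\theta_{a_1}$. ∎

**Lemma C.2 (probe made of random shapes).** *For all large $P$ there is a probe of order $d/2$ with $\nu_0,\nu_1\le C\bar\nu$.*

*Proof.* Take $\theta,\eta$ from Theorem 3.2(a) with $N=1$, and let $\mathcal U$ be a small ball about $\theta$ in $V_P$. By (B.1), every $v\in\mathcal U$ satisfies $\theta/2\le v\le2\theta$. It has a unique maximum point $x_v$, which is nondegenerate and depends smoothly on $v$. Put
$$
\psi(v,x)=\log v(x_v)-\log v(x)\ge0.
$$

By the Morse lemma with parameters, there is a ball $B$ about $0$ carrying coordinates $y=y(v,x)$ in which $\psi=|y|^2$. Fix $\chi\in C_c^\infty(B)$ equal to $1$ on a smaller ball $B'$ about $0$. The derivative of $\psi$ with respect to $v$ in the direction $\eta$ is
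$$
\partial_\eta\psi=\frac{\eta(x_v)}{v(x_v)}-\frac{\eta(x)}{v(x)}.
$$
The first quotient tends to $0$ as $v\to\theta$, while the second is bounded below on $\Omega\setminus B'$. After shrinking $\mathcal U$, we have $x_v\in B'$, and $\partial_\eta\psi\le-c$ on $\mathcal U\times(\Omega\setminus B')$. Each derivative $\partial_\eta^l\psi$ with $l\ge1$ is bounded uniformly in $x$, because $\eta/v$ is bounded.

Let $\nu_0$ be the law of $v/\|v\|_\infty$, where $v$ has a probability density $\omega\in C_c^\infty(\mathcal U)$. Since $\omega$ is bounded and supported in $2K_P$, we have $\nu_0\le C\bar\nu$. Moreover,
$$
Z_0=\iint\omega(v)e^{-z\psi(v,x)}\,dx\,dv.
$$
Split this integral with $\chi$ and $1-\chi$. Repeated integration by parts in the direction $\eta$ shows that the second part is $O(|z|^{-l})$ for every $l$. In the first part, the Morse coordinates and Parseval's identity give
$$
\int\chi e^{-z\psi}dx=\int b_v(y)e^{-z|y|^2}dy=\Big(\frac\pi z\Big)^{d/2}\int\hat b_v(\xi)e^{-|\xi|^2/(4z)}\frac{d\xi}{(2\pi)^d}.
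$$
Here $b_v\in C_c^\infty$ depends smoothly on $v$, and $b_v(0)>0$. Since $|e^{-w}-1|\le|w|$ on $\mathbb H$, the last expression is $(\pi/z)^{d/2}\big(b_v(0)+O(|z|^{-1})\big)$, uniformly for $v\in\operatorname{supp}\omega$. So $z^{d/2}Z_0$ has a positive limit as $\zeta\to\infty$ in $\mathbb H$.

As in Lemma C.1, choose $\theta_{a_1}$ whose transform is nonzero at the zeros of $Z_0$ in $\mathbb H$. Let $\nu_1$ be the law of $v/\|v\|_\infty$ for $v$ uniform in a small ball about $\theta_{a_1}$. These functions are profiles, and $\nu_1\le C\bar\nu$. By continuity, $Z_1$ is nonzero at those finitely many points if the ball is small enough. ∎

**Lemma C.3 (the interval).** *On $(0,\pi)$, let $n\le P$ be odd, and let $\theta$ be $\int_0^x\cos^nt\,dt$ divided by its maximum. Taking both $\nu_0$ and $\nu_1$ to be the point mass at $\theta$ gives a probe of order $\gamma=1/(n+1)$.*

*Proof.* The function $\theta$ belongs to $V_n$. It is positive, concave, and symmetric about $\pi/2$. On $(\pi/2,\pi)$, the function $\psi=-\log\theta$ satisfies $\psi'>0$ and $\psi''>0$, and it has a zero of order $n+1$ at $\pi/2$.

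With $t=\psi(x)$, the measure in (3.2) has density $k(t)=2e^{-t/2}/\psi'(x)$, and
$$
-k'(t)=e^{-t/2}\Big(\frac1{\psi'}+\frac{2\psi''}{(\psi')^3}\Big)>0.
$$
For $0<t\le1$ we have $k(t)\asymp t^{\gamma-1}$ and $-k'(t)\asymp t^{\gamma-2}$. Also $k(t)\to0$ as $t\to\infty$. Integration by parts gives
$$
\zeta Z_0(\zeta)=\int_0^\infty(1-e^{-\zeta t})(-k'(t))\,dt.
$$
On $\mathbb H$ we have $\operatorname{Re}(1-e^{-w})\ge0$, and this real part is at least $c|w|^2$ when $|w|\le1$. Hence $\operatorname{Re}(\zeta Z_0)>0$ for $\zeta\ne0$. For $|\zeta|\ge1$,
$$
\operatorname{Re}(\zeta Z_0)\ge c|\zeta|^2\int_0^{1/|\zeta|}t^\gamma dt\ge c'|\zeta|^{1-\gamma}.
$$
Since $Z_0(0)>0$, the function $Z_0$ has no zero in $\mathbb H$ and satisfies the required lower bound. ∎

## Appendix D. Recovery Rates

### D.1. Upper Bounds

Given a probe, the argument follows the usual bias–variance analysis of deconvolution [18]. Let $\mu_j^\pm$ be the law of $\pm r\theta$, where $r$ is uniform on $(0,1)$ and $\theta\sim\nu_j$ is independent of $r$.

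**Lemma D.1.** *Suppose there is a probe of order $\gamma$ with $\mu_j^\pm\le C\mu$ for $j=0,1$. Then*
$$
e_\mu(\delta)\le C\delta^{s/(s+\gamma)},\qquad \mathfrak R_\mu(M)\le CM^{-s/(2s+1+2\gamma)}.
$$

*Proof.* By symmetry it suffices to recover $f$ on $(0,1)$. On $\mathbb H$ we have $|1-R(\zeta)|\le C|\zeta|^s$ and $|R(\zeta)|\le C|1+\zeta|^{-m}$. Since $|1+\zeta|\le\varepsilon^{-1}|1+\varepsilon\zeta|$, (3.3) gives
$$
|Q_j(\zeta)|\le C\varepsilon^{-\gamma}|1+\varepsilon\zeta|^{-1}. \tag{D.1}
$$
By (3.2) and (3.3), Algorithm 1 applied to exact data returns $R(\varepsilon\partial)g$.

The derivatives of $g$ up to order $s$ are combinations of $t^{l+1/2}f^{(l)}(t)$, with $t=e^y$ and $l\le s$. As $f\in\mathcal B^s$ is uniformly bounded, $\|g\|_{H^s(-\infty,-k)}\le Ce^{-k/2}$ for every $k\ge0$. Extend $g$ from $(-\infty,-k)$ to $H^s(\mathbb R)$. Causality and Plancherel's theorem give
$$
\|g-R(\varepsilon\partial)g\|_{L^2(-\infty,-k)}\le C\varepsilon^se^{-k/2}. \tag{D.2}
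$$

For $\mathcal E=\mathcal N-\mathcal F_P[f]$, the Cauchy–Schwarz inequality gives
$$
\|h_{\nu_j}[\mathcal E]\|_{L^2(\mathbb R_-)}\le|\Omega|^{1/2}\|\mathcal E\|_{\mu_j^+}\le C\delta.
$$
Hence $\|\hat g-g\|_{L^2}\le C(\varepsilon^s+\varepsilon^{-\gamma}\delta)$. Taking $\varepsilon=\delta^{1/(s+\gamma)}$ proves the first bound.

For the second, (D.1) shows that $Q_j(\partial)$ is convolution with a kernel $q_j\in L^2(\mathbb R_+)$ satisfying $\|q_j\|_{L^2}^2\le C\varepsilon^{-2\gamma-1}$. Put $r_i=\|u_i\|_\infty$, $\theta_i=u_i/r_i$ and $w_j=d\mu_j^+/d\mu$. Define
$$
\hat g_\varepsilon(y)=\operatorname{Re}\frac1M\sum_{i=1}^M\sum_{j=0}^1w_j(u_i)\,q_j(y-\log r_i)\,r_i^{-1/2}\,(Y_i,\theta_i).
$$
Its mean is $R(\varepsilon\partial)g(y)$. Since $w_j$ and $\mathbb E[(Y_i,\theta_i)^2\mid u_i]$ are bounded, its variance is at most
$$
\frac CM\sum_j\int_0^1|q_j(y-\log r)|^2\,\frac{dr}r\le\frac CM\varepsilon^{-2\gamma-1}.
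$$

Let $\varepsilon_0=M^{-1/(2s+1+2\gamma)}$ and $\varepsilon_k=\varepsilon_0e^{k/(4s)}$. On $(-k-1,-k)$, estimate $g$ by $\hat g_{\varepsilon_k}$ if $\varepsilon_k\le1$, and by zero otherwise. The second case occurs only when $e^{-k}<\varepsilon_0^{4s}$. By (D.2), the squared risk is at most
$$
C\sum_{k\ge0}\big(\varepsilon_k^{2s}e^{-k}+M^{-1}\varepsilon_k^{-2\gamma-1}\big)+C\varepsilon_0^{4s}\le C\varepsilon_0^{2s}.\qquad∎
$$

### D.2. Lower Bounds

Fix a real $\varphi\in C_c^\infty(1/2,1)$ equal to $1$ on $[5/8,7/8]$, and put $f_\xi(t)=\varphi(t)\cos\xi t$ for $\xi\ge1$.

**Lemma D.2.** *Suppose $\|\mathcal F_P[f_\xi]\|_\bullet\le C\xi^{-\gamma}$ for all $\xi\ge1$. Then $e_\bullet(\delta)\ge c\delta^{s/(s+\gamma)}$. The associated risk, which is $\mathfrak R_{\rm des}$ for $\bullet=\sup$ and $\mathfrak R_\mu$ for $\bullet=\mu$, is at least $cM^{-s/(2s+1+2\gamma)}$.*

*Proof.* Take $\xi=\delta^{-1/(s+\gamma)}$. For small $c$, the two functions $\pm c\xi^{-s}f_\xi$ belong to $\mathcal B^s$, and $\mathcal N=0$ is admissible data for both. Their $L^2$ distance is at least $c'\xi^{-s}$. This proves the first claim.

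For the second, let $J=\lceil M^{1/(2s+1+2\gamma)}\rceil$ and $b=cJ^{-s-1/2}$. Consider
$$
f^\sigma=b\sum_{l=J}^{2J-1}\sigma_lf_{8\pi l},\qquad\sigma\in\{0,1\}^J.
$$
Leibniz' rule and orthogonality on $(0,1)$ show that $f^\sigma\in\mathcal B^s$ for small $c$. Orthogonality on $[5/8,7/8]$ gives
$$
\|f^\sigma-f^{\sigma'}\|_{L^2}^2\ge\tfrac18b^2\sum_l|\sigma_l-\sigma_l'|.
$$
If $\sigma$ and $\sigma'$ differ only at $l$, the chain rule shows that the Kullback–Leibler divergence between the laws of the data is
$$
\frac{b^2}2\,\mathbb E\sum_{i=1}^M\|\mathcal F_P[f_{8\pi l}](u_i)\|_{L^2}^2\le CMb^2J^{-2\gamma}\le C.
$$
For $\bullet=\sup$ this holds for every adaptive design. Assouad's lemma [24, Theorem 2.12] now bounds the squared risk below by $cb^2J\asymp J^{-2s}$. ∎

**Lemma D.3 (uniform decay).** *Suppose that whenever $u\in V_P$ and $u(x)\ne0$, some derivative of $u$ of order between $1$ and $n$ is nonzero at $x$. Then $\|\mathcal F_P[f_\xi]\|_{\sup}\le C\xi^{-1/n}$.*

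*Proof.* We use van der Corput's lemma in several variables [23, Chapter VIII, §2.2]. It states that if $|\partial^\alpha u|\ge c$ on the support of a smooth amplitude $b$ in a fixed ball, with $|\alpha|=l\ge1$, then $|\int e^{i\xi u}b\,dx|\le C\xi^{-1/l}$. The constant is uniform when $\|u\|_{C^{l+1}}$ and $\|b\|_{C^1}$ are bounded.

Fix $u_0\in K_P$. Cover the compact set $\{u_0\ge1/4\}$ by finitely many closed balls in $\Omega$, on each of which one derivative of $u_0$ of order between $1$ and $n$ does not vanish. For $u$ near $u_0$ the same derivatives stay away from zero, and $\operatorname{supp}\varphi(u)\subset\{u_0\ge1/4\}$. A partition of unity then gives
$$
\Big|\int e^{i\xi u}\varphi(u)\phi_j\,dx\Big|\le C\xi^{-1/n}\qquad(j\le P),
$$
uniformly for $u$ near $u_0$. Compactness of $K_P$ finishes the proof. ∎

**Lemma D.4 (average decay).** *If $\Phi=(\phi_1,\dots,\phi_P):\Omega\to\mathbb R^P$ is an immersion and $\mu$ is regular, then $\|\mathcal F_P[f_\xi]\|_\mu\le C\xi^{-d/2}$.*

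*Proof.* Write $u=\beta\cdot\Phi$. Only states with $\|u\|_\infty\ge1/2$ contribute, so $d\mu$ may be replaced by a larger weight $\omega(\beta)d\beta$ with $0\le\omega\in C_c^\infty(\mathbb R^P)$. Since $\Phi$ vanishes on $\partial\Omega$, the functions $\varphi(\beta\cdot\Phi)$ with $\beta\in\operatorname{supp}\omega$ are supported in one compact set $\Omega'\subset\Omega$.

Expand the square below and integrate by parts in $\beta$. The amplitude $\omega(\beta)\varphi(\beta\cdot\Phi(x))\varphi(\beta\cdot\Phi(y))$ has derivatives bounded uniformly in $x$ and $y$, so
$$
\int\omega(\beta)\Big|\int e^{i\xi\beta\cdot\Phi}\varphi(\beta\cdot\Phi)\phi_j\,dx\Big|^2d\beta\le C\iint_{\Omega'\times\Omega'}\frac{dx\,dy}{(1+\xi|\Phi(x)-\Phi(y)|)^{d+1}}.
$$
The set $\Omega'$ is covered by finitely many balls on which $\Phi$ is bi-Lipschitz. Hence $|\{y\in\Omega':|\Phi(y)-\Phi(x)|\le r\}|\le Cr^d$ for all $x$ and $r$. Summing over dyadic values of $r$ bounds the right side by $C\xi^{-d}$. ∎

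**Lemma D.5.** *For all large $P$, the map $\Phi$ is an immersion of $\Omega$. On the box $\prod_i(0,\ell_i)$, it suffices that the span contain $\phi_1$ and the $d$ eigenfunctions $\phi_1\cos(\pi x_i/\ell_i)$.*

*Proof.* On the box, suppose the derivative in a direction $\mathbf e$ annihilates these functions at $x$. Then $\mathbf e_i\sin(\pi x_i/\ell_i)=0$ for all $i$, so $\mathbf e=0$.

Now let $\Omega$ be smooth. By Hopf's lemma, each $\phi_j/\phi_1$ is smooth on $\overline\Omega$. If the claim fails for arbitrarily large $P$, compactness gives $x\in\overline\Omega$ and a unit vector $\mathbf e$ with
$$
\partial_{\mathbf e}\phi_1(x)=0,\qquad\partial_{\mathbf e}(\phi_j/\phi_1)(x)=0\quad\text{for all }j.
$$

Let $w\in C^\infty(\overline\Omega)$ satisfy $\Delta^kw=0$ on $\partial\Omega$ for all $k\ge0$. Its eigenfunction expansion converges in $C^2(\overline\Omega)$. Division by $\phi_1$ is continuous from the $C^2$ functions vanishing on $\partial\Omega$ to $C^1(\overline\Omega)$. Therefore $\partial_{\mathbf e}(w/\phi_1)(x)=0$.

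If $x\in\Omega$, this fails for a suitable $w\in C_c^\infty(\Omega)$. If $x\in\partial\Omega$, Hopf's lemma shows that $\mathbf e$ is tangent to the boundary, where $w/\phi_1=\partial_nw/\partial_n\phi_1$. But $\partial_nw$ can be any smooth function $b$. To see this, solve $\Delta w=0$ with Cauchy data $(0,b)$ as a formal power series in the distance to $\partial\Omega$, and apply Borel's lemma. Choosing $b$ with $\partial_{\mathbf e}(b/\partial_n\phi_1)(x)\ne0$ gives a contradiction. ∎

### D.3. Completion of the Proofs

*Proof of Theorems 3.3 and 3.5(b).* Fix $x_0\in\Omega$ and take $N=\lfloor\kappa P^{1/d}\rfloor$ in Theorem 3.2(a). For large $P$, Lemma C.1 gives a probe of order $d/(2N)\le c_2P^{-1/d}$. On an interval, Lemma C.3 gives a probe of order $\gamma_P$ for every $P$. Apply Lemma D.1 with $\mu$ equal to the average of the four measures $\mu_j^\pm$. Since $e_{\sup}\le e_\mu$ and $\mathfrak R_{\rm des}\le\mathfrak R_\mu$, the upper bounds follow.

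For the lower bounds, apply Lemmas D.3 and D.2. Theorem 3.2(b) allows $n=\lfloor C_\Omega P^{1/d}\rfloor$. On an interval, Lemma B.2 allows $n=2\lceil P/2\rceil$. ∎

*Proof of Theorems 3.4 and 3.5(a).* The probe of Lemma C.2 satisfies $\mu_j^\pm\le C\mu_P$, so Lemma D.1 gives the upper bounds with $\gamma=d/2$. Lemmas D.5, D.4 and D.2 give the matching lower bounds for every regular $\mu$. ∎
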